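# A Short Proof of Noll's Theorem on Second-Order Attouch–Wets Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noll proved that the second-order difference quotients of a continuous convex function on a separable Hilbert space have a purely quadratic Attouch–Wets limit exactly when the resolvent is Fréchet differentiable at the associated point. We give a short proof of his theorem using only basic convex analysis and Hilbert space theory. It applies to proper lower semicontinuous convex functions on any real Hilbert space. One norm condition in the published statement is incorrect, and we correct it.

**Mathematics Subject Classification (2020).** 49J52, 49J53, 46G05.

**Key words:** Attouch–Wets convergence, second-order differentiability, conjugate function, resolvent.

## 1. Introduction

Let $H$ be a real Hilbert space, let $f:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $y\in\partial f(x)$. We are interested in the behaviour as $t\to0$ of

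$$\Delta_{f,x,y,t}(h)=\frac{f(x+th)-f(x)-t\langle y,h\rangle}{t^2}. \tag{1.1}$$

For continuous $f$ and separable $H$, Noll [8, Theorem 4.2] showed that (1.1) has a purely quadratic Attouch–Wets limit if and only if the conjugate of $g=f+\frac12\|\cdot\|^2$ has a second-order Taylor expansion at $x+y$, and if and only if the resolvent is Fréchet differentiable there. He also showed that the convergence is uniform on bounded sets when the limit is finite everywhere. See [9] for an application to metric projections.

The proof in [8] draws on several theories. For its first part it uses the description of the Attouch–Wets topology by resolvents [1], and either a description by Moreau envelopes or the continuity of conjugation. It also uses Theorem 3.1 of Borwein and Noll [6]. For its second part it uses the corresponding theorem for Mosco convergence, together with the theory of one-sided Lipschitz constants [6, Lemma 7.4, Theorem 7.5]. The continuity of conjugation is itself a substantial result. It was established in normed spaces by Beer [5], and Penot [10] gave geometric proofs in the spirit of the polarity theorem of Walkup and Wets [11]. Quantitative comparisons of this type appear in [2, 4].

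Our proof uses none of these results. After a translation, the difference quotients of $g$ vanish at the origin and lie above $\frac12\|\cdot\|^2$. For such functions, all the duality that is needed consists of three inequalities, each proved in a few lines (Proposition 3.1). The main one comes from tilting a separating hyperplane. The first two inequalities are a quantitative special case of the continuity theorem just mentioned, and we claim no novelty for their qualitative content. The third replaces both Mosco convergence and the one-sided Lipschitz constants.

Condition (c) of [8, Theorem 4.2] is printed with the inequality $\|\nabla^2g^*(x+y)\|<1$. In that form it is not equivalent to the other conditions, as $f=0$ already shows. The correct inequality is $\|I-\nabla^2g^*(x+y)\|<1$. We prove the whole theorem with this correction, and give the counterexamples at the end of Section 4.

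## 2. Notions of Convergence and Differentiability

We write $j=\frac12\|\cdot\|^2$, and $q_A(z)=\frac12\langle Az,z\rangle$ for a bounded symmetric operator $A$. For a function $\psi$ on $H$ we put

$$|\psi|_R=\sup_{\|h\|\le R}|\psi(h)|,\qquad \psi_t(h)=t^{-2}\psi(th)\quad(t\neq0).$$

Since $|\psi_t|_R=t^{-2}|\psi|_{R|t|}$, we have for $\psi(0)=0$ and any $R>0$

$$\lim_{t\to0}|\psi_t|_R=0\iff \psi(h)=o(\|h\|^2)\ \text{ as } h\to0. \tag{2.1}$$

In particular, if the left side holds for one $R$, it holds for all $R$.

Give $H\times\mathbb R$ its Hilbert norm, and let $B_\rho$ be its closed ball of radius $\rho$ about the origin. For subsets $C,D$ let

$$\operatorname{haus}_\rho(C,D)=\max\Big\{\sup_{w\in C\cap B_\rho}d(w,D),\ \sup_{w\in D\cap B_\rho}d(w,C)\Big\}.$$

For functions we abbreviate $\operatorname{haus}_\rho(F,G)=\operatorname{haus}_\rho(\operatorname{epi}F,\operatorname{epi}G)$. *Attouch–Wets convergence*, written $\xrightarrow{\rm aw}$, means that this distance to the limit tends to $0$ for all large $\rho$. By monotonicity in $\rho$, it then does so for every $\rho>0$.

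The next two definitions are those of [8].

DEFINITION 2.1. A function $q:H\to\mathbb R\cup\{+\infty\}$ is *purely quadratic* if $\operatorname{dom}q$ is a linear subspace on which $q(h)=\frac12\langle Th,h\rangle$, for some closed symmetric operator $T:\operatorname{dom}q\to H$.

If $\operatorname{dom}q=H$, then $T$ is bounded by the closed graph theorem.

DEFINITION 2.2. A convex function $f$ is *strongly second-order differentiable* at $x$ if, for some $y\in\partial f(x)$, the quotients (1.1) converge uniformly on bounded sets to a purely quadratic function with domain $H$.

By (2.1), this means that $f(x+h)=f(x)+\langle y,h\rangle+q_A(h)+o(\|h\|^2)$ for a bounded symmetric operator $A$, denoted $\nabla^2f(x)$. Such an expansion forces $\partial f(x)=\{y\}$.

We use two classical facts about a proper lower semicontinuous convex function $f$ and its conjugate $f^*(z)=\sup_h(\langle z,h\rangle-f(h))$; see [7]. First, $f^{**}=f$. Second, the resolvent $J_f=(I+\partial f)^{-1}$ is an everywhere defined $1$-Lipschitz map, and for $g=f+j$ the function $g^*$ is Fréchet differentiable with

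$$\nabla g^*=J_f=I-J_{f^*}. \tag{2.2}$$

## 3. Conjugate Functions

Let $\mathcal K$ be the class of convex functions $F:H\to[0,+\infty]$ with $F(0)=0$ and $F\ge j$. Lower semicontinuity is not required. For $F\in\mathcal K$ we have $0\le F^*\le j$, and

$$F^*(z)=\sup\{\langle z,h\rangle-r:\ (h,r)\in\operatorname{epi}F\}.$$

PROPOSITION 3.1. *Let $F,G\in\mathcal K$, $\rho>0$ and $R\ge1$. Then*

$$|F^*-G^*|_1\le\sqrt2\,\operatorname{haus}_3(F,G), \tag{3.1}$$

$$\operatorname{haus}_\rho(F,G)\le\rho/R+2\,|F^*-G^*|_R. \tag{3.2}$$

*If in addition $F,G$ are lower semicontinuous and $F^*,G^*\ge R$ on the sphere $\|z\|=R$, then $F,G$ are finite on the unit ball and*

$$|F-G|_1\le|F^*-G^*|_R. \tag{3.3}$$

*Proof.* For (3.1), let $\|z\|\le1$. As $(0,0)\in\operatorname{epi}F$, only points with $r\le\langle z,h\rangle$ matter in the supremum for $F^*(z)$. These satisfy $\frac12\|h\|^2\le r\le\|h\|$, so they lie in $B_3$. The functional $(h,r)\mapsto\langle z,h\rangle-r$ has norm at most $\sqrt2$. Hence $F^*(z)\le G^*(z)+\sqrt2\operatorname{haus}_3(F,G)$. Now exchange $F$ and $G$.

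For (3.2), let $(h,r)\in\operatorname{epi}F\cap B_\rho$ have distance $d>0$ from $\operatorname{epi}G$. Projecting it onto the closure of this convex set gives a unit vector $(p,-s)$ with

$$\langle p,k\rangle-s\alpha\le\langle p,h\rangle-sr-d\qquad\text{for all }(k,\alpha)\in\operatorname{epi}G.$$

Letting $\alpha\to+\infty$ shows that $s\ge0$. We tilt this hyperplane by replacing $s$ with $\sigma=s+1/R$. Since $\alpha\ge0$ and $r\le\rho$, we get

$$\langle p,k\rangle-\sigma\alpha\le\langle p,h\rangle-\sigma r+\rho/R-d.$$

Put $z=p/\sigma$ and take the supremum over $(k,\alpha)$. This gives

$$\sigma G^*(z)\le\sigma F^*(z)+\rho/R-d.$$

As $\|z\|\le R$ and $\sigma\le2$, it follows that $d\le\rho/R+2|F^*-G^*|_R$. Again exchange $F$ and $G$.

For (3.3), let $\|h\|\le1$. The concave function $z\mapsto\langle z,h\rangle-F^*(z)$ vanishes at $0$ and is nonpositive for $\|z\|=R$. It is therefore nonpositive for $\|z\|\ge R$, and

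$$F(h)=F^{**}(h)=\sup_{\|z\|\le R}\big(\langle z,h\rangle-F^*(z)\big).$$

The same formula holds for $G$, and (3.3) follows. □

We also need the conjugates of quadratic functions. A convex purely quadratic $q$ is even and vanishes at $0$. Thus $q\ge0$ and $q+j\in\mathcal K$.

PROPOSITION 3.2. *If $q$ is convex and purely quadratic, then $(q+j)^*=q_A$ for a bounded symmetric $A$. Conversely, every symmetric $A$ with $0\le A\le I$ arises in this way from a convex purely quadratic $q$ with $\operatorname{dom}q=\operatorname{ran}A$.*

*Proof.* Let $T$ represent $q$. The inner product $[h,k]=\langle h+Th,k\rangle$ on $\operatorname{dom}q$ satisfies $[h,h]\ge\|h\|^2$. Let $V$ be the completion. The Riesz theorem gives a bounded linear map $L:H\to V$ with $\langle z,h\rangle=[Lz,h]$ for $h\in\operatorname{dom}q$. Then

$$(q+j)^*(z)=\sup_{h\in\operatorname{dom}q}\big([Lz,h]-\tfrac12[h,h]\big)=\tfrac12[Lz,Lz],$$

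so $A=L^*L$ will do.

Conversely, let $S$ be the inverse of the restriction of $A$ to $(\ker A)^\perp$. It is closed and symmetric, with domain $\operatorname{ran}A$. Let $q$ be the purely quadratic function given by $T=S-I$. For every $w\in H$ we have

$$(q+j)(Aw)=q_A(w),\qquad q(Aw)=\tfrac12\langle(A-A^2)w,w\rangle\ge0.$$

So $q$ is a nonnegative quadratic form, hence convex, and

$$(q+j)^*(z)=\sup_w\big(\langle z,Aw\rangle-q_A(w)\big)=\sup_w\big(q_A(z)-q_A(z-w)\big)=q_A(z).\qquad\square$$

## 4. Second-Order Theory

The following is [8, Theorem 4.2], with (c) corrected and without the assumptions of continuity and separability.

THEOREM 4.1. *Let $f$ be a proper lower semicontinuous convex function on a real Hilbert space $H$, let $y\in\partial f(x)$, and put $g=f+j$. These five conditions are equivalent:*

1. *$\Delta_{f,x,y,t}\xrightarrow{\rm aw}q$ as $t\to0$, for some convex purely quadratic $q$.*
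2. *$\Delta_{g,x,x+y,t}\xrightarrow{\rm aw}q+j$ as $t\to0$, for some convex purely quadratic $q$.*
3. *$g^*$ is strongly second-order differentiable at $x+y$.*
4. *$\nabla g^*$ has a Fréchet derivative at $x+y$.*
5. *$J_{f^*}$ has a Fréchet derivative at $x+y$.*

*When they hold, so that the derivatives below exist, these four conditions are also equivalent:*

(a) *Condition (1) holds with a limit $q$ whose domain is $H$.*

(b) *$f$ is strongly second-order differentiable at $x$.*

(c) *$\|I-\nabla^2g^*(x+y)\|<1$.*

(d) *$\|\nabla J_{f^*}(x+y)\|<1$.*

*Proof.* Replace $f$ by $f(x+\cdot)-f(x)-\langle y,\cdot\rangle$. This replaces $g^*$ by $g^*(x+y+\cdot)-g^*(x+y)-\langle x,\cdot\rangle$. In view of (2.2), none of the conditions is affected. So we may assume $x=y=0$ and $f\ge f(0)=0$.

The difference quotients of $f$, $g$ and $g^*$ are now $f_t$, $g_t=f_t+j\in\mathcal K$, and $(g^*)_t=(g_t)^*$, which we write as $g_t^*$. By (2.1), condition (3) says that for some bounded symmetric $A$,

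$$|g_t^*-q_A|_R\to0\quad\text{for one, and hence every, }R>0. \tag{4.1}$$

Since $0\le g_t^*\le j$, any such $A$ satisfies $0\le A\le I$.

**(1) ⇔ (2).** The maps $(h,r)\mapsto(h,r\pm j(h))$ are mutually inverse and Lipschitz on bounded sets. They exchange $\operatorname{epi}f_t$ with $\operatorname{epi}g_t$, and $\operatorname{epi}q$ with $\operatorname{epi}(q+j)$. Let $\Theta$ be either map. Given $\rho$, choose $\rho'$ with $\Theta^{-1}B_\rho\subset B_{\rho'}$, and a Lipschitz constant $\ell$ for $\Theta$ on $B_{\rho'+1}$. Then $\operatorname{haus}_{\rho'}(C,D)<\varepsilon\le1$ implies $\operatorname{haus}_\rho(\Theta C,\Theta D)\le\ell\varepsilon$. So both maps preserve Attouch–Wets convergence.

**(2) ⇒ (3).** Write $(q+j)^*=q_A$ by Proposition 3.2. By (3.1),

$$|g_t^*-q_A|_1\le\sqrt2\operatorname{haus}_3(g_t,q+j)\to0.$$

**(3) ⇒ (2).** Choose $q$ with $(q+j)^*=q_A$ by Proposition 3.2. By (3.2) and (4.1),

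$$\limsup_{t\to0}\operatorname{haus}_\rho(g_t,q+j)\le\rho/R\qquad\text{for all }R\ge1.$$

Let $R\to\infty$.

**(3) ⇔ (4).** Assume (3). The remainder $u=g^*-q_A$ is $o(\|z\|^2)$, and its gradient $J_f-A$ is $2$-Lipschitz. Hence

$$\langle\nabla u(z),w\rangle\le u(z+w)-u(z)+\|w\|^2.$$

For $0<\eta\le1$ and $z\neq0$, take the supremum over $\|w\|=\eta\|z\|$ and divide by $\eta\|z\|^2$. This gives

$$\frac{\|\nabla u(z)\|}{\|z\|}\le\frac{2\,|u|_{2\|z\|}}{\eta\|z\|^2}+\eta.$$

Let $z\to0$ and then $\eta\to0$. We obtain $\nabla g^*(z)=Az+o(\|z\|)$, which is (4) with derivative $A$.

Conversely, suppose $\nabla g^*(z)=Bz+o(\|z\|)$ with $B$ bounded and linear. Then

$$g^*(z)=\int_0^1\langle\nabla g^*(sz),z\rangle\,ds=\tfrac12\langle Bz,z\rangle+o(\|z\|^2).$$

This is (3), with $A$ the symmetric part of $B$.

**(4) ⇔ (5)** is immediate from (2.2).

Now assume (1)–(5) and put $A=\nabla^2g^*(0)$. By the above and (2.2), $\nabla J_{f^*}(0)=I-A$. This proves **(c) ⇔ (d)**. Since $0\le A\le I$, both conditions say that $A\ge cI$ for some $c\in(0,1]$.

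**(a) ⇒ (c).** The operator representing $q$ is bounded, so $q+j\le j/c$ for some $c\in(0,1]$. The proof of (2) ⇒ (3) shows that $q_A=(q+j)^*$. Hence $q_A\ge cj$.

**(c) ⇒ (b).** As $A\ge cI$ is invertible, the function $q$ furnished by Proposition 3.2 has domain $H$ and is continuous. Take $R=4/c$. On the sphere $\|z\|=R$ we have $q_A\ge2R$, and so $g_t^*\ge R$ there for small $t$, by (4.1). Now (3.3) gives

$$|f_t-q|_1=|g_t-(q+j)|_1\le|g_t^*-q_A|_R\to0,$$

and (b) follows from (2.1).

**(b) ⇒ (a).** The limit $q$ in (b) has domain $H$, and it is convex as a pointwise limit of convex functions. Moving the points of the epigraphs vertically shows that $\operatorname{haus}_\rho(f_t,q)\le|f_t-q|_\rho\to0$. □

*Remarks.* (1) The step (3) ⇒ (4) is the classical Landau interpolation argument. A version for convex functions on $\mathbb R^n$, with the same kind of increment, is in [3, §5]. Perturbing a possibly vertical separating hyperplane, as we did for (3.2), is a device familiar from the proof of $f^{**}=f$. Restricting the biconjugate to bounded slopes, as in (3.3), is also standard.

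(2) A function that is purely quadratic in the sense of Definition 2.1 need not be lower semicontinuous. The theorem remains true if the limits are instead taken to be lower semicontinuous nonnegative quadratic forms on subspaces of $H$. The first half of Proposition 3.2 uses only the bilinear form of $q$. In the second half, define $(q+j)(A^{1/2}w)=j(w)$ for $w\perp\ker A$, with domain $\operatorname{ran}A^{1/2}$. This function has weakly compact sublevel sets, dominates $j$, and has conjugate $q_A$. Finally, an everywhere finite lower semicontinuous convex function on $H$ is continuous, and this replaces the closed graph theorem.

EXAMPLE. The inequality $\|\nabla^2g^*(x+y)\|<1$ printed in condition (c) of [8, Theorem 4.2] is neither necessary nor sufficient for (a), (b) and (d). Take $H=\mathbb R$ and $x=y=0$.

For $f=0$, conditions (1)–(5), (a), (b) and (d) all hold. But $g^*=j$, so $\|\nabla^2g^*(0)\|=1$.

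For $f=|\cdot|$, the function $g^*(z)=\frac12\max\{|z|-1,0\}^2$ vanishes near $0$. Thus (1)–(5) hold and $\nabla^2g^*(0)=0$. But $f_t(h)=|h|/|t|$, so (b) fails, and with it (a) and (d).

The printed inequality characterizes coercivity of $q$ rather than finiteness. Indeed, for $0<a<1$, conjugation shows that $q_A\le aj$ if and only if $q\ge(a^{-1}-1)j$.
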